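# Sound Value Iteration at the Speed of the Second-Slowest Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration for Markov decision processes (MDP) and stochastic games (SG) is slow when the play can linger in a probabilistic cycle. Sound value iteration (SVI) was designed to shortcut such cycles, but has no guarantee of doing so once the players have choices. We give an algorithm with such a guarantee. Let $T$ be the longest expected duration of a play, and let $\tau$ be the longest expected time for which two disjoint sets of states can each retain it. Both are measured over memoryless strategies with which Maximizer forces termination. For every turn-based SG, with arbitrary end components, the algorithm computes certified bounds at distance $\varepsilon$ using $O(\tau\log(2T)\log(2/\varepsilon))$ updates of nearly linear arithmetic cost. It knows neither $\tau$ nor $T$. For MDP we go further and allow any number of disjoint slow cycles: up to logarithmic factors, only those that a single strategy can visit one after another matter. We also show that SVI needs $\Omega(T)$ iterations on a one-state MDP, and that its recent extension to end components is incorrect as stated.

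## 1 Introduction

**Value iteration (VI)** approximates reachability probabilities by repeating an update that reads each transition once. Cheap updates make it suitable for very large models. Much work has gone into making its answers reliable, by computing an upper bound along with the lower one [B+14, HM18, KKKW18, HK20, PTHH20]. The main obstacle there is the presence of *end components* (ECs), in which the play can stay forever.

The number of updates suffers from a different kind of cycle. If a set of states is left with probability $\lambda$ per step, VI may need about $1/\lambda$ updates to evaluate it. *Sound value iteration* (SVI) of Quatmann and Katoen [QK18] addresses these *probabilistic cycles* by summing a geometric series. Azeem, Křetínský and Weininger [AKW] proposed an extension of SVI to games and to ECs. Their longer-term goal is a VI that treats both kinds of cycles efficiently. Neither paper proves a bound on the number of iterations that reflects this goal.

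In this paper, **we show that the slowest probabilistic cycle of a game costs only a logarithmic factor, whatever its ECs are.**

The *lifetime* of a set of states is the longest expected time for which it can retain the play, over memoryless strategies with which Maximizer forces termination. Staying in an EC forever therefore does not count. Let $T$ be the lifetime of the whole game. The *second lifetime* $\tau$ is the largest lifetime that two disjoint sets can both attain. It can be constant while $T$ is exponential. For MDP, the *series lifetime* $\kappa\le\tau$ counts two such sets only if one leads to the other under a single strategy. Section 2.2 gives the definitions. Both parameters can be measured inside each strongly connected component separately. Let $m$ be the number of transitions.

**Our contribution** consists of the following results.

- **Games.** A deterministic algorithm computes sound bounds at distance $\varepsilon$ for every turn-based SG with $O(\tau\log(2T)\log(2/\varepsilon))$ updates, each taking $O(m\log(2m))$ operations (Theorems 4.6 and 5.1). The algorithm is given no parameter and never locates the slow cycle. The bound on the number of updates also holds for concurrent games that terminate under all strategies.
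- **MDP with many slow cycles.** Given its maximal ECs, every MDP can be solved to precision $\varepsilon$ with $m\kappa\log^{O(1)}(2mT/\varepsilon)$ operations (Theorem 6.1). The number of slow cycles does not enter the bound.
- **Discounted and mean payoff.** Suppose that all memoryless strategies have mixing time at most $t_{\mathrm{mix}}$. Then arbitrary (multichain) MDP and unichain games can be solved with $m\,t_{\mathrm{mix}}$ operations, up to factors polylogarithmic in the size, horizon and precision (Corollary 7.1). For mean payoff, a bound on $t_{\mathrm{mix}}$ must be given.
- **Limits of SVI.** SVI needs $\Omega(T)$ iterations on an MDP with $\tau=1$. The algorithm of [AKW] for ECs, as specified there, computes a wrong upper bound on a three-state MDP (Section 3).

Earlier work removes the dependence on the horizon under other assumptions. Rank-one corrections eliminate the dominant eigenvalue of a fixed Markov chain [Ber95]. Relative VI converges geometrically when all products of transition matrices, including time-varying ones, forget their starting state [MW77]. Deflated VI handles games with a known state that every strategy reaches quickly [AGQS19]. We need neither such a state nor any assumption on time-varying strategies. For multichain mean payoff, anchored VI has bounds polynomial in $1/\varepsilon$ under assumptions weaker than ours [LR25, ZC25]. Our bounds are polylogarithmic in $1/\varepsilon$.

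For Markov chains, Laplacian solvers already achieve nearly linear time with polylogarithmic dependence on $T$ [C+18]. For general games, quasi-polynomial [SF26] and polynomial [A+26] algorithms have recently appeared. Our question is when a small number of passes over the model suffices, and our bounds are incomparable with theirs.

We borrow three tools. ECs are treated with a variant of the widest-path operator of [PTHH20, PTH25]. Our basic iteration is anchored at its starting point, an idea going back to [Bro67, Hal67]. The MDP algorithm is a form of policy iteration with lookahead [EDSM18], and its analysis is inspired by Radzik's analysis of Newton's method [Rad92]. The main new ingredients are the comparison of approximate fixpoints in Lemma 4.2, the bisection built on it, and the plateau argument in Lemma 6.3.

The results are theoretical. We count exact arithmetic operations and comparisons, and report no implementation.

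Section 2 fixes the notation, and Section 3 presents the examples on which SVI fails. Section 4 treats games and Section 5 gives the topological variant. Section 6 treats MDP, Section 7 covers the other objectives, and Section 8 concludes.

## 2 Preliminaries

**Definition 2.1 (Stochastic game).** An SG has a finite set $X$ of $n\ge1$ non-terminal states, each owned by Maximizer or Minimizer, and a finite set $Z$ of terminal states with payoffs $c\colon Z\to[0,1]$. Every $s\in X$ has a finite non-empty set of actions. Action $a$ leads to $s'\in X\cup Z$ with probability $p(s,a,s')$. A play reaching $z\in Z$ pays $c(z)$, and an infinite play pays $0$.

Reachability is the case of payoff $1$ on targets and $0$ on sinks. An MDP is an SG in which one player owns all of $X$. We let $m$ be the number of positive transition probabilities. All strategies are memoryless and deterministic; such strategies suffice for optimal play [Con92]. The vector of values is $V\in[0,1]^X$.

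An EC is a set of non-terminal states that is closed and strongly connected under some subset of the actions. A *trap* is a non-empty subset of $X$ in which Minimizer can keep the play surely. The largest trap is found in linear time by an attractor computation, and we make its states terminal with payoff $0$. **From now on there are no traps.** Other ECs may remain.

### 2.1 Value iteration

Vectors are compared pointwise, $\|\cdot\|$ is the maximum norm, and a scalar added to a vector is added to every entry. For $x\in\mathbb R^X$ put
$$x(s,a)=\sum_{s'\in X}p(s,a,s')\,x(s')+\sum_{z\in Z}p(s,a,z)\,c(z).$$
The Bellman operator $\mathcal B(x)(s)$ is the maximum of $x(s,a)$ over the actions at Maximizer's states, and the minimum at Minimizer's states. We have $\mathcal B(V)=V$, and $V$ is the least non-negative vector with $\mathcal B(V)\le V$.

We call an operator $G$ *regular* if it is monotone and $G(x+\alpha)\le G(x)+\alpha$ for all scalars $\alpha\ge0$. A regular operator satisfies $\|G(x)-G(y)\|\le\|x-y\|$. The operator $\mathcal B$ is regular.

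### 2.2 Lifetimes

A Maximizer strategy $\sigma$ is *proper* if $Z$ is reached almost surely from every state against every Minimizer strategy. Proper strategies exist because there are no traps. An action is *allowed* by $\sigma$ if $\sigma$ chooses it or if it belongs to a Minimizer state.

For proper $\sigma$ and $A\subseteq X$, let $t^\sigma_A(s)$ be the expected number of steps from $s$ until the play is outside $A$, maximized over Minimizer's strategies. It is zero outside $A$. For $s\in A$ and every allowed action $a$,
$$t^\sigma_A(s)\ge 1+\sum_{s'\in X}p(s,a,s')\,t^\sigma_A(s').\tag{1}$$

**Definition 2.2 (Second lifetime).** Let $\mathrm{life}(A)$ be the maximum of $t^\sigma_A(s)$ over proper $\sigma$ and all $s$. Put $T=\mathrm{life}(X)$. The second lifetime $\tau$ is the least number $\ge1$ such that
$$\min\{\mathrm{life}(A),\mathrm{life}(B)\}\le\tau\quad\text{for all disjoint }A,B\subseteq X.$$

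In an MDP we also use $\sigma$ for a strategy of the only player. It is proper if it reaches $Z$ almost surely, and $t^\sigma_A$ refers to the Markov chain it induces.

**Definition 2.3 (Series lifetime).** The series lifetime $\kappa$ of an MDP is the least number $\ge1$ with the following property, for all proper $\sigma$ and all disjoint $A,B\subseteq X$. If the chain of $\sigma$ can reach from every state of $A$ some $b\in B$ with $t^\sigma_B(b)>\kappa$, then $t^\sigma_A\le\kappa$.

Clearly $1\le\kappa\le\tau\le T$.

**Example 2.4.** In the chain of [HM18], two paths of length $k$ lead from a central state to the terminals, and each path state falls back to the centre with probability $1/2$. Here $T=\Omega(2^k)$. One of any two disjoint sets misses the centre, so $\tau\le2$.

A common state is not necessary. Suppose that each action of a game either terminates, with an arbitrarily small probability, or moves uniformly into its own set of at least $2n/3$ states. One of any two disjoint sets has at most $n/2$ states, so $\tau\le4$.

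Finally, let Maximizer choose at a hub among many states. At each of them, she can return to the hub or play a self-loop that terminates with a small probability. Then $\tau$ is large, but $\kappa\le2$.

## 3 Why SVI does not suffice

We recall what is needed for two examples; nothing later depends on this section. For a maximizing MDP, SVI stores at each state the probability $\mathsf{reach}$ of having reached the target and the probability $\mathsf{stay}$ of not having terminated. It also stores two scalars $l,u$, initially $0$ and $1$. Its interval for the state is
$$[\mathsf{reach}+\mathsf{stay}\cdot l,\ \mathsf{reach}+\mathsf{stay}\cdot u].$$
Actions are chosen to maximize the right endpoint. Once all values of $\mathsf{stay}$ are below $1$, the scalar $u$ is lowered towards the largest ratio $\mathsf{reach}/(1-\mathsf{stay})$. It is never lowered past a *decision value*, that is, a value of $u$ below which some earlier choice would change.

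**Example 3.1 (SVI waits for the cycle).** Take one Maximizer state and $0<\lambda\le1/2$. Action $a$ goes to the target and to the sink with probability $\lambda/2$ each. Action $b$ goes to the sink with probability $\lambda/3$. Both loop otherwise. Then $V=1/2$, $T=3/\lambda$ and $\tau=1$.

The first iteration chooses $b$, with decision value $(\lambda/2)/(2\lambda/3)=3/4$. Hence $u\ge3/4$ forever, while $l\le1/2$. After $k$ iterations the interval has width at least $(1-\lambda)^k/4$. Reaching width $1/8$ thus takes $\Omega(T)$ iterations.

For ECs, [AKW] adds two rules. The best exit of an EC under the current upper estimates is forced at its own state, and this is repeated on the ECs that remain without that state. Moreover, a Maximizer state skips any update that would increase its upper estimate.

**Example 3.2 (A wrong upper bound).** Take three Maximizer states on a deterministic cycle $s_0\to s_1\to s_2\to s_0$. A second action at $s_0$ loops with probability $0.9$ and goes to the sink otherwise. A second action at $s_1$ goes to the target and to the sink with probability $1/2$ each. All values are $1/2$.

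In the first three iterations, the best exit is the one at $s_0$, and $s_1$ prefers to follow the cycle. Afterwards $\mathsf{reach}$ is zero everywhere, and
$$\mathsf{stay}(s_0)=0.729,\qquad \mathsf{stay}(s_1)=0.9,\qquad \mathsf{stay}(s_2)=0.81.$$
The largest decision value is $0.5/0.9$, arising at $s_1$. So $u$ becomes $5/9$, and the upper estimate at $s_0$ becomes $0.405<V(s_0)$. By the second rule it never increases again, so the algorithm cannot converge to the value.

The example does not depend on how the iteration indices in [AKW] are read. Updating $u$ one iteration later again gives $0.405$. Computing decision values from the new vectors gives $0.45$. The cause is that decision values compare actions of one state, whereas best exits compare actions of different states.

## 4 Sound value iteration for games with end components

Our solution keeps no record of past choices. It rests on the observation that any two approximate fixpoints are nearly ordered, with an error governed by $\tau$. They therefore behave like points on a line, and we can bisect along that line.

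### 4.1 The update operator

For $x\in\mathbb R^X$ and $\theta\in\mathbb R$, let $\mathrm{Attr}_\theta(x)$ be the least set that contains $Z$ and is closed under the following rule. Call an action $a$ of $s$ *good* if $x(s,a)\ge\theta$ and $a$ has a successor in the set. Add a Maximizer state if some action is good, and a Minimizer state if all actions are good. Define
$$\mathcal W(x)(s)=\max\{\theta: s\in\mathrm{Attr}_\theta(x)\},\qquad \mathrm{res}(x)=\|\mathcal W(x)-x\|.$$
Since there are no traps, $\mathcal W(x)(s)$ is at least the smallest action value.

To compute $\mathcal W(x)$, sort the actions by decreasing value and enable them in this order, extending the attractor with the usual counters. This takes $O(m\log(2m))$ operations. We call one evaluation of $\mathcal W$ an *update*. The next lemma follows the ideas of [PTH25].

**Lemma 4.1.**

1. $\mathcal W$ is regular, and $\mathcal W\le\mathcal B$.
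2. For every $x$ there is a proper $\sigma$ such that $x(s,a)\ge\mathcal W(x)(s)$ for all states $s$ and allowed actions $a$.
3. $\mathcal W(V)=V$.

*Proof.* (1) The set $\mathrm{Attr}_\theta(x)$ grows with $x$, and $\mathrm{Attr}_{\theta+\alpha}(x+\alpha)\subseteq\mathrm{Attr}_\theta(x)$ for $\alpha\ge0$. Every non-terminal state in $\mathrm{Attr}_\theta(x)$ has $\mathcal B(x)(s)\ge\theta$.

(2) In the computation above, let $\sigma$ choose the action with which a state enters the attractor. The inequality holds by construction. Every allowed action has a successor that is terminal or entered earlier, so $\sigma$ is proper.

(3) We have $0\le\mathcal W(V)\le V$. Suppose that the second inequality is strict at some states. Let $\theta>0$ be the largest value of $V$ among them, and let $Y$ consist of those attaining it. Then $Y$ is disjoint from $\mathrm{Attr}_\theta(V)$. Outside $\mathrm{Attr}_\theta(V)$ we have $V\le\theta$, with equality only on $Y$.

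Consequently, an action with $V(s,a)\ge\theta$ that is not good stays in $Y$. So every Minimizer state of $Y$ has an action staying in $Y$, and every Maximizer action in $Y$ stays in $Y$ or has value below $\theta$. Lowering $V$ slightly on $Y$ then gives a non-negative $V'$ with $\mathcal B(V')\le V'$. This contradicts the minimality of $V$. ∎

### 4.2 Comparing approximate fixpoints

The operator $\mathcal W$ can copy values across transitions of tiny probability. The following lemma shows that it nevertheless creates no new slow behaviour: approximate fixpoints can differ much only on a set that is long-lived in the game itself.

**Lemma 4.2.** Let $\mathrm{res}(x),\mathrm{res}(y)\le\delta$ and $A=\{s:y(s)>x(s)\}$. Then
$$y-x\le2\delta\,(1+\mathrm{life}(A)).$$

*Proof.* Take $\sigma$ for $y$ from Lemma 4.1(2), fix $\eta>2\delta$, and put $w=y-\eta\,t^\sigma_A$. By (1), for $s\in A$ and allowed $a$,
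$$w(s,a)\ge w(s)+\eta-\delta.\tag{2}$$
Let $\mu=\max(w-x)$ be attained at $s_0$. Suppose that $\mu\ge\eta$, and put $\theta=x(s_0)+\eta-\delta$. We show that every $s$ with $w(s)\ge w(s_0)$ belongs to $\mathrm{Attr}_\theta(x)$, by induction in decreasing order of $w(s)$.

*Case 1: $s\notin A$.* Then $x(s)\ge y(s)=w(s)$, and so
$$\mathcal W(x)(s)\ge w(s_0)-\delta=x(s_0)+\mu-\delta\ge\theta.$$

*Case 2: $s\in A$.* Let $a$ be allowed. From $x\ge w-\mu$ and (2) we get $x(s,a)\ge w(s,a)-\mu\ge\theta$. Also $w(s,a)>w(s)$, so $a$ has a terminal successor or a successor with larger $w$. By induction, this successor lies in the attractor. Thus all allowed actions are good, and $s$ lies in the attractor.

In particular, $\mathcal W(x)(s_0)\ge\theta>x(s_0)+\delta$, a contradiction. Hence $\mu<\eta$ and $y-x<\eta(1+\mathrm{life}(A))$. Now let $\eta$ decrease to $2\delta$. ∎

**Corollary 4.3.**

1. $\|x-V\|\le4T\,\mathrm{res}(x)$.
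2. If $x\le\mathcal W(x)$, then $x\le V$. If $\mathcal W(x)\le x$, then $V\le x$.
3. If $\mathrm{res}(x),\mathrm{res}(y)\le\delta$, then $y\le x+4\tau\delta$ or $x\le y+4\tau\delta$.

*Proof.* For (1), apply the lemma to $x$ and $V$ in both orders. In (2), the iterates of $\mathcal W$ from $x$ are monotone and stay within $\|x-V\|$ of $V$. They converge to a fixpoint, which is $V$ by (1). For (3), the sets $\{y>x\}$ and $\{x>y\}$ are disjoint, so one has lifetime at most $\tau$. ∎

### 4.3 Anchoring and probing

For a regular operator $G$ and positive integers $K,j$, define $\mathrm{Anc}(G,x,K,j)=z_{jK}$, where
$$z_0=x,\qquad z_{i+1}=\frac{x+K\,G(z_i)}{K+1}.$$
The purpose of this iteration is to make the residual proportional to the displacement.

**Lemma 4.4.** Let $z=\mathrm{Anc}(G,x,K,j)$ and $\rho=\|G(x)-x\|$.

1. $\|G(z)-z-(z-x)/K\|\le2^{-j}\rho$ and $\|z-x\|\le K\rho$.
2. The map $x\mapsto z$ is regular and fixes every fixpoint of $G$.
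3. If $x\le G(x)$, then $0\le(z-x)/K\le G(z)-z$. The same holds with all inequalities reversed.

*Proof.* By definition,
$$G(z_i)-z_i-\frac{z_i-x}{K}=\frac{K+1}{K}(z_{i+1}-z_i).$$
By induction, $\|z_{i+1}-z_i\|\le(K/(K+1))^{i+1}\rho$. Summing these bounds and using $(K/(K+1))^K\le1/2$ gives (1). Part (2) follows by induction on $i$. In (3), the sequence $z_i$ is monotone, and the displayed identity gives the claim. ∎

Call $x$ *mixed* if $r=\mathcal W(x)-x$ has both a positive and a negative entry. By Corollary 4.3(2), a vector that is not mixed is a sound lower or upper bound. Let $\omega(x)=\max r-\min r$. A *probe step* replaces a mixed $x$ by
$$x'=\mathrm{Anc}(\mathcal W-g,\,x,\,K,\,4),\qquad g=\tfrac12(\max r+\min r).$$
The step *succeeds* if $\omega(x')\le\frac34\omega(x)$.

**Lemma 4.5.** Every probe step satisfies $\|x'-x\|\le K\omega(x)/2$. If $K\ge22\tau$, it succeeds.

*Proof.* Write $\omega=\omega(x)$. We have $\|r-g\|=\omega/2$, so Lemma 4.4(1) gives the first claim and
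$$\mathcal W(x')-x'=g+\frac{x'-x}{K}+e,\qquad\|e\|\le\frac{\omega}{32}.$$
Since $x$ is mixed, $\mathrm{res}(x)=|g|+\omega/2\le\omega$. Hence $\mathrm{res}(x')\le33\omega/32$.

The entries of $(x'-x)/K$ lie in $[-\omega/2,\omega/2]$. By Corollary 4.3(3), one endpoint of this interval can be moved in to distance $33\tau\omega/(8K)\le3\omega/16$ from zero. Therefore
$$\omega(x')\le\frac\omega2+\frac{3\omega}{16}+\frac\omega{16}=\frac34\omega.\qquad∎$$

### 4.4 Algorithm

**Algorithm 1.** Start with $\ell=0$, $u=1$ and $K=1$. While $D=\|u-\ell\|$ exceeds $\varepsilon$, perform the following round.

1. With $K'=384K$, compute for $i=0,1,2,3$
$$x_i=\mathrm{Anc}\big(\mathcal W,\ \ell+\tfrac i3(u-\ell),\ K',\ \lceil\log_2K'\rceil\big).$$
2. Set $(\ell,u)=(x_0,x_3)$. If $\|u-\ell\|\le5D/6$, end the round.
3. While $x_1$ and $x_2$ are both mixed, apply a probe step to each. If a step fails, double $K$ and end the round.
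4. Take $x\in\{x_1,x_2\}$ that is not mixed. If $x\le\mathcal W(x)$, set $\ell=\max(\ell,x)$. Otherwise set $u=\min(u,x)$.

We probe two vectors because one of them may be so close to $V$ that it stays mixed.

**Theorem 4.6.** For every SG and $\varepsilon\in(0,1)$, Algorithm 1 maintains
$$\ell\le\mathcal W(\ell),\qquad\mathcal W(u)\le u,\qquad 0\le\ell\le V\le u\le1.$$
It stops after $O(\tau\log(2T)\log(2/\varepsilon))$ updates.

*Proof.* **Correctness.** The first two inequalities hold initially. Step 2 preserves them by Lemma 4.4(3), and Step 4 by monotonicity. Both steps only increase $\ell$ and decrease $u$. Corollary 4.3(2) gives $\ell\le V\le u$.

**Probes move little.** Each starting vector in Step 1 lies within $D$ of $V$, and so does its image $x_i$. The starting residual and the displacement are therefore at most $2D$. By Lemma 4.4(1),
$$\mathrm{res}(x_i)\le\frac{4D}{K'}=\frac{D}{96K}.$$
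After $k$ successful probe steps we thus have $\omega\le(3/4)^kD/(48K)$. By Lemma 4.5, these steps move the vector by at most $D/24$ in total.

**Progress.** After Step 1, $\|x_{i+1}-x_i\|\le D/3$ by Lemma 4.4(2). So the vector $x$ in Step 4 lies within $2D/3+D/24<5D/6$ of both $x_0$ and $x_3$. Every round therefore either doubles $K$ or reduces $D$ to at most $5D/6$.

**Length of a round.** If Step 3 is entered, then $\|x_3-x_0\|>5D/6$, and so $\|x_2-x_1\|>D/6$. One of $x_1,x_2$ is then farther than $D/12$ from $V$. It remains farther than $D/24$ while its steps succeed. As long as it is mixed after $k$ such steps, Corollary 4.3(1) gives
$$\frac{D}{96T}<\mathrm{res}\le\omega\le\Big(\frac34\Big)^k\frac{D}{48K}.$$
Hence Step 3 has $O(\log(2T))$ iterations.

**Total.** By Lemma 4.5, always $K\le44\tau\le44T$. A round thus uses $O(K\log(2K)+K\log(2T))=O(K\log(2T))$ updates. The rounds that double $K$ contribute a geometric sum, which is $O(\tau\log(2T))$. There are $O(\log(2/\varepsilon))$ other rounds. ∎

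**Remark 4.7 (Concurrent games).** Consider a concurrent game that terminates almost surely under all strategies. Use its Shapley operator as $\mathcal W$, and define lifetimes by maximizing over pure memoryless strategy pairs. This operator is regular and fixes $V$.

In Lemma 4.2, let $P$ be the transition matrix given by Maximizer's optimal mixed actions for $y$ and Minimizer's for $x$. Then $y-x\le2\delta+P(y-x)$. Stopping on leaving $A$ gives $y-x\le2\delta\,\mathrm{life}(A)$, since pure pairs attain the largest expected exit time. Hence Corollary 4.3 and Theorem 4.6 hold as well, with evaluations of the Shapley operator as updates.

## 5 Topological variant

Slow cycles in different strongly connected components (SCCs) can be treated separately. An SCC $C$ of the transition graph on $X$ defines a subgame, whose terminals are the successors outside $C$. This subgame has no traps. A strategy is proper exactly when it is proper in each such subgame, so subsets of $C$ keep their lifetimes. Let $\tau_{\mathrm{top}}\le\tau$ and $\kappa_{\mathrm{top}}\le\kappa$ be the largest second and series lifetimes of these subgames.

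**Theorem 5.1.** For every SG and $\varepsilon\in(0,1)$, one can compute $0\le\ell\le V\le u\le1$ with $\|u-\ell\|\le\varepsilon$ and $\ell\le\mathcal B(\ell)$ using
$$O\big(m\log(2m)\cdot\tau_{\mathrm{top}}\log(2T)\log(2n/\varepsilon)\big)$$
operations.

*Proof.* Process the SCCs in reverse topological order, running Algorithm 1 twice on each with precision $\varepsilon/(2n)$. The first run uses the known lower bounds as payoffs, and we keep its lower bound. The second does the same for the upper bounds.

With payoffs $V$, the subgame has value $V$ on $C$. Its value is monotone and $1$-Lipschitz in the payoffs. So the bounds are sound, and each SCC adds at most $\varepsilon/(2n)$ to the error on either side. The inequality $\ell\le\mathcal B(\ell)$ follows from Lemma 4.1(1) in each subgame. Finally, the subgames have $m$ transitions in total. ∎

## 6 MDP with many probabilistic cycles

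An SCC may contain many disjoint slow cycles among which the player chooses. For MDP, such alternatives cost only logarithmic factors.

**Theorem 6.1.** For every MDP, given its maximal ECs and $\varepsilon\in(0,1)$, one can deterministically compute $\ell\le V\le u$ with $\|u-\ell\|\le\varepsilon$ using
$$m\,\kappa_{\mathrm{top}}\log^{O(1)}(2mT/\varepsilon)$$
operations, without knowing $\kappa_{\mathrm{top}}$ or $T$.

The maximal ECs can be found in expected nearly linear time [CDHS19]. By the procedure of Section 5, it suffices to prove the theorem with $\kappa$ in place of $\kappa_{\mathrm{top}}$.

**Removing ECs.** A minimizing MDP without traps has no ECs. Replacing $c$ by $1-c$ turns it into a maximizing one. In a maximizing MDP, collapse each maximal EC to one state and keep the actions that can leave it. This preserves the values and removes all ECs [B+14, HM18].

Collapsing increases neither $T$ nor $\kappa$. Indeed, a strategy of the collapsed MDP lifts to a proper strategy that walks inside each EC to the chosen exit. Lifting preserves disjointness of sets and reachability of the chosen exits, and does not decrease exit times. Thus a violation of the condition in Definition 2.3 would lift too.

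We may therefore assume that **the MDP is maximizing and every strategy is proper.** For a fixed strategy $\sigma$, write $\mathcal B^\sigma$ for its affine update, $V^\sigma$ for its value, and $P$ for its transition matrix restricted to $X$. We drop the superscript from $t^\sigma_A$. The matrix $N=(I-P)^{-1}$ is non-negative, $t:=t_X=N\mathbf1\le T$, and for every $x$,
$$V^\sigma-x=N(\mathcal B^\sigma(x)-x).\tag{3}$$
We call $x$ a *subsolution* if $0\le x\le\mathcal B(x)$. By (3), every subsolution satisfies $x\le V$.

### 6.1 Plateaus

We first show that a long stay must come from a single SCC of the chain.

**Lemma 6.2.** Fix $\sigma$ and $H\subseteq X$. If $\max t_H>3\kappa$, then $\max t_{H\cap C}>\kappa$ for some SCC $C$ of the chain of $\sigma$.

*Proof.* Suppose that there is no such $C$. Let $B$ consist of the states of $H$ that cannot reach, in zero or more steps, a state with $t_H>2\kappa$. No transition leads from $B$ to $H\setminus B$, so $t_B=t_H\le2\kappa$ on $B$.

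Let $s\in H\setminus B$. Among the SCCs reachable from $s$ that contain a state with $t_H>2\kappa$, take a last one, $C$. From such a state, the chain leaves $H\cap C$ within $\kappa$ expected steps. It is then outside $H$ or inside $B$. Hence $s$ can reach some $b\in B$ with $t_B(b)>\kappa$.

Definition 2.3 gives $t_{H\setminus B}\le\kappa$. So $t_H\le3\kappa$, a contradiction. ∎

**Lookahead.** Fix $0<\xi\le1/200$ and integers $K\ge\kappa/\xi^2$ and $j\ge\log_2(1/\xi)$. Let $x$ be a subsolution with $\mathcal B(x)\le x+\bar\delta$, where $\bar\delta>0$. Put
$$y=\mathrm{Anc}(\mathcal B,x,K,j),\qquad d=\frac{y-x}{K},\qquad r=\mathcal B(y)-y.$$
Let $\sigma$ be greedy at $y$, meaning that $\mathcal B^\sigma(y)=\mathcal B(y)$. The gain from evaluating $\sigma$ is $q=V^\sigma-y=Nr$.

Lemma 4.4 and the identity $r=\mathcal B^\sigma(x)-x+K(Pd-d)$ give
$$0\le d\le\bar\delta,\qquad d\le r\le d+\xi\bar\delta,\qquad K(d-Pd)\le\bar\delta-r.\tag{4}$$
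Multiplying the last inequality by $N$ yields
$$t\ge Kd/\bar\delta.\tag{5}$$

The next lemma finds a closed set of states on which the residual stays high on average until termination.

**Lemma 6.3 (Plateau).** Let $\alpha\ge0$, $g=d-\alpha q$ and $\gamma=\max g$. Assume $\gamma\ge\xi\bar\delta$, and put $H=\{g>\gamma-\xi\bar\delta\}$. Then there are a set $Y\subseteq X$, whose successors under $\sigma$ lie in $Y\cup Z$, and a function $\Phi\colon Y\to[0,2\kappa\bar\delta]$ such that $Y\cap H\ne\emptyset$, $t_{Y\setminus H}\le\kappa$, and on $Y$
$$r\ge\gamma-3\xi\bar\delta+P\Phi-\Phi,\tag{6}$$
$$q\ge(\gamma-3\xi\bar\delta)\,t-2\kappa\bar\delta.\tag{7}$$

*Proof.* Since $Pq\le q$, (4) gives $Pg\ge g-\bar\delta/K$. Put $\psi=(\gamma-g)/(\xi\bar\delta)$, with $g=0$ on terminals. Then $\psi\ge0$, it vanishes somewhere in $X$, and $\psi\ge1$ outside $H$. Its expected increase per step is at most $1/(\xi K)$. Optional stopping gives $\max t_H\ge\xi K>3\kappa$.

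Take $C$ from Lemma 6.2, and let $Y$ be the set of non-terminal states reachable from $C$. Every state of $H\cap C$ reaches every state of $Y\setminus H$, and $\max t_{H\cap C}>\kappa$. So Definition 2.3 forces $h:=t_{Y\setminus H}\le\kappa$.

Define $\Phi=\gamma\min(\kappa\psi,\ \kappa+h)$ on $Y$. Since $\gamma\le\bar\delta$, it has the required range. We verify (6) at $s\in Y$.

*Case 1: $\kappa\psi(s)\le\kappa+h(s)$.* Then $\psi(s)\le2$, so $r(s)\ge g(s)\ge\gamma-2\xi\bar\delta$. Moreover, $(P\Phi-\Phi)(s)\le\gamma\kappa/(\xi K)\le\xi\bar\delta$.

*Case 2: $\kappa\psi(s)>\kappa+h(s)$.* Then $s\notin H$, so $Ph(s)=h(s)-1$. Hence $(P\Phi-\Phi)(s)\le-\gamma$, while $r(s)\ge0$.

Since $Y$ is closed, we may multiply (6) by $N$, which gives (7). ∎

### 6.2 Progress of the residual

Evaluating a strategy may create a large residual. The first consequence of the plateau lemma is that lookahead quickly removes the excess.

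**Lemma 6.4.** If $x\ge x^0$ and $\mathcal B(x^0)\le x^0+\delta$ with $\delta\ge0$, then $r\le\delta+6\xi\bar\delta$.

*Proof.* By (4), it suffices to show that $\gamma:=\max d\le\delta+5\xi\bar\delta$. We may assume $\gamma>2\xi\bar\delta$. Apply Lemma 6.3 with $\alpha=0$ and take $s\in Y\cap H$. By (5), $t(s)\ge\xi K\ge\kappa/\xi$. So (7) gives $q(s)\ge(\gamma-5\xi\bar\delta)\,t(s)$. On the other hand, (3) gives $q\le V^\sigma-x^0\le\delta t$. ∎

The second consequence is that a high residual can survive an evaluation only where the next evaluation gains on twice the time scale.

**Lemma 6.5.** Let $\bar\delta=1.1\,\delta$.

1. We have $r\le0.8\,\delta+\xi\bar\delta+q/K$.
2. Let $\theta\ge0.8\,\delta$ and $M\ge K$. Suppose that some $y'\le x$ satisfies $\mathcal B(y')-y'\le\theta+(x-y')/M$. Then $r\le\theta+5\xi\bar\delta+q/(2M)$.

*Proof.* (1) Let $f=\max(d-0.8\,\delta,0)$. Where $f>0$, we have $r>0.8\,\delta$, and (4) gives $K(f-Pf)\le\bar\delta-r\le r$. Elsewhere $K(f-Pf)\le0\le r$. Multiplying by $N$ gives $f\le q/K$, and the claim follows from (4).

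(2) Put $\alpha=1/(2M)$ and $\gamma=\max(d-\alpha q)$. By (4), it suffices to refute $\gamma>\theta+4\xi\bar\delta$. Assume this inequality and apply Lemma 6.3. Every $s\in H$ has $d(s)-\alpha q(s)>0.8\,\delta$. Together with $d\le1.1\,\delta$ and (5), this gives
$$q(s)<0.6\,\delta M\quad\text{and}\quad t(s)>K/2\qquad(s\in H).\tag{8}$$

Let $z=y-y'\ge x-y'\ge0$. Then
$$Pz-z=r-(\mathcal B^\sigma(y')-y')\ge r-\theta-z/M.$$
Put $f=z-\Phi$ on $Y$. Using (6) and $\Phi/M\le2\xi^2\bar\delta\le\xi\bar\delta/2$, we obtain $f-Pf<f/M-\xi\bar\delta/2$. With $F=\max_Yf$, multiplication by $N$ gives
$$f<\Big(\frac FM-\frac{\xi\bar\delta}2\Big)t\quad\text{on }Y.\tag{9}$$

At a state of $Y\cap H$ we have $f\ge-2\kappa\bar\delta$, and $\xi\bar\delta\,t/2\ge2\kappa\bar\delta$ by (8). So (9) forces $F>0$. Applying (9) at a maximizer of $f$ then gives $\max_Yt>M$.

Since $t_{Y\setminus H}\le\kappa$, some $s\in Y\cap H$ has $t(s)>M-\kappa$. By (7) and $M\ge K>15\kappa$,
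$$q(s)\ge0.8\,\delta(M-\kappa)-2.2\,\kappa\delta>0.6\,\delta M.$$
This contradicts (8). ∎

### 6.3 Algorithm

**Algorithm 2.** The parameters are integers $K,\Lambda\ge2$. Put $\xi=1/(200\Lambda)$ and $j=\lceil\log_2(1/\xi)\rceil$. Start with $x=0$ and perform at most $7\Lambda^2$ rounds.

1. Repeat $\Lambda$ times: $x\gets\mathrm{Anc}(\mathcal B,x,K,j)$.
2. Let $y=\mathrm{Anc}(\mathcal B,x,K,j)$. If $\mathcal B(y)\le y+2^{-\Lambda}$, return $y$.
3. Let $\sigma$ be greedy at $y$. Apply Theorem 5.1 to its chain with precision $2^{-\Lambda}$, obtaining a lower bound $v$. Set $x=\max(y,v)$.

**Lemma 6.6.** If $2^\Lambda\ge T$ and $K\ge\kappa/\xi^2$, then Algorithm 2 returns a subsolution. It uses $mK(\Lambda+\log m)^{O(1)}$ operations.

*Proof.* In Step 3 we have $v\le\mathcal B^\sigma(v)\le\mathcal B(v)$. Together with Lemma 4.4(3), this shows that the successive vectors $x,y$ form a non-decreasing sequence of subsolutions in $[0,1]^X$.

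Let $x^0$ be the initial vector or the vector $y$ of some round. Suppose that $\mathcal B(x^0)\le x^0+\delta$ with $\delta\ge2^{-\Lambda}$. We claim that $\Lambda$ rounds later the residual of $y$ is at most $0.9\,\delta$.

In each of these rounds, Step 1 starts with residual at most $1$. By Lemma 6.4, it ends with residual at most
$$\frac{\delta}{1-6\xi}+(6\xi)^\Lambda\le1.1\,\delta=:\bar\delta.$$
So Lemma 6.5 applies to Step 2. We show by induction that in the $k$-th of these rounds,
$$r\le0.8\,\delta+6k\xi\bar\delta+\frac{q}{2^{k-1}K}.\tag{10}$$

**Base case.** For $k=1$, use Lemma 6.5(1).

**Induction step.** Let $y'$ and $q'$ belong to round $k$, and put $M=2^{k-1}K$. In the next round, $x-y'\ge q'-2^{-\Lambda}$ by Step 3. Since $2^{-\Lambda}/M\le\xi\bar\delta$, inequality (10) gives the hypothesis of Lemma 6.5(2) with $\theta=0.8\,\delta+(6k+1)\xi\bar\delta$. Its conclusion is (10) for $k+1$.

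Now take $k=\Lambda$. Since $q\le T\|r\|\le2T\delta$, the right-hand side of (10) is at most $0.833\,\delta+4\delta/K\le0.9\,\delta$. This proves the claim. Starting from $\delta=1$ and using $0.9^7<1/2$, we see that the algorithm returns within $7\Lambda^2$ rounds.

Inside an SCC of the chain of $\sigma$, all states reach each other. So Definition 2.3 bounds the second lifetime of that SCC by $\kappa$. The operation count follows from Theorem 5.1 and $\kappa\le K$. ∎

*Proof of Theorem 6.1.* Scale the payoffs and $\varepsilon$ by $1/4$. Suppose first that $2^\Lambda\ge8T/\varepsilon$ and $K\ge\kappa(200\Lambda)^2$.

**Lower bound.** Algorithm 2 returns a subsolution $\ell$ with residual at most $2^{-\Lambda}$. By (3), $V-\ell\le2^{-\Lambda}T$.

**Upper bound.** Put $\eta=2^{1-\Lambda}$. Modify the MDP so that each step goes to a new terminal of payoff $1$ with probability $\eta$. Exit times only decrease and reachability within $X$ is unchanged, so neither $\kappa$ nor $T$ increases. The new operator is $(1-\eta)\mathcal B+\eta$, and the new value is at most $V+\eta T\le1/2$.

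Algorithm 2 applied to this MDP returns some $u\le V+\eta T$. As $\mathcal B(u)\le1/2$, we get
$$\mathcal B(u)+\eta/2\le(1-\eta)\mathcal B(u)+\eta\le u+\eta/2.$$
Thus $\mathcal B(u)\le u$, and $\|u-\ell\|\le3\cdot2^{-\Lambda}T\le\varepsilon$.

**Unknown parameters.** Interleave these computations for all $(K,\Lambda)=(2^i,2^k)$ with $i,k\ge1$, giving each a share of the time proportional to $(ik)^{-2}$. Accept the first result with $\ell\le\mathcal B(\ell)$, $\mathcal B(u)\le u$ and $\|u-\ell\|\le\varepsilon$. Every accepted result is sound. The smallest adequate parameters produce one, and interleaving slows that run by a factor polylogarithmic in $T/\varepsilon$, since $\kappa\le T$. ∎

## 7 Discounted and mean-payoff objectives

Consider a turn-based game without terminals in which each action has a reward $\rho\in[0,1]$. For a strategy pair with transition matrix $Q$, let $Q^\infty$ be the Cesàro limit of the powers of $Q$. Let $t_{\mathrm{mix}}\ge1$ satisfy
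$$\Big\|\sum_{i<k}(Q^i-Q^\infty)\Big\|\le t_{\mathrm{mix}}$$
for all $k$ and all memoryless deterministic strategy pairs, where the norm is the largest absolute row sum. Such a number always exists, also for periodic chains and chains with several recurrent classes. For aperiodic chains with one recurrent class, a constant multiple of the usual mixing time suffices. The game is *unichain* if every $Q$ has one recurrent class.

**Corollary 7.1.** Consider an arbitrary MDP or a unichain game, and let $\lambda,\varepsilon\in(0,1)$.

1. The normalized values with discount factor $1-\lambda$ can be approximated within $\varepsilon$ using $m\,t_{\mathrm{mix}}\log^{O(1)}(2m/(\lambda\varepsilon))$ operations.
2. If $t_{\mathrm{mix}}$ is given, the mean-payoff values can be approximated within $\varepsilon$ using $m\,t_{\mathrm{mix}}\log^{O(1)}(2m\,t_{\mathrm{mix}}/\varepsilon)$ operations.

*Proof.* (1) Let each action go to a target with probability $\lambda\rho$, to a sink with probability $\lambda(1-\rho)$, and proceed as before otherwise. The reachability value is the normalized discounted value. All strategies are proper, and $T=1/\lambda$. The added transitions only shorten exit times, so we bound these for $Q$.

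For a set $A$, take a Cesàro limit point $\varphi$ of the vectors $\sum_{i<k}(Q^i-Q^\infty)\mathbf1_A$. Then $\|\varphi\|\le t_{\mathrm{mix}}$ and $\varphi-Q\varphi=\mathbf1_A-Q^\infty\mathbf1_A$. If $A$ has stationary mass at most $1/2$ in every recurrent class, then $\varphi-Q\varphi\ge1/2$ on $A$. By optional stopping, $A$ is then left within $4t_{\mathrm{mix}}$ expected steps.

In a unichain game, combine the strategy pairs attaining the lifetimes of two disjoint sets into one pair. One of the sets has stationary mass at most $1/2$. Hence $\tau\le4t_{\mathrm{mix}}$, and Theorem 5.1 applies.

In an MDP, let $A,B$ be disjoint, and suppose that every state of $A$ can reach some $b$ with $t_B(b)>4t_{\mathrm{mix}}$. Each recurrent class $C$ meeting $A$ contains such a $b$. The bound above, applied to $B\cap C$, shows that $B$ has mass above $1/2$ in $C$. So $A$ has mass below $1/2$ in every class, and $t_A\le4t_{\mathrm{mix}}$. Hence $\kappa\le4t_{\mathrm{mix}}$. There are no ECs, and Theorem 6.1 applies.

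(2) By summation by parts, the normalized discounted payoff and the mean payoff of any strategy pair differ by at most $\lambda t_{\mathrm{mix}}$. Both objectives have memoryless deterministic optimal strategies [LL69], so the same holds for the values. Apply (1) with $\lambda=\varepsilon/(2t_{\mathrm{mix}})$ and precision $\varepsilon/2$. ∎

## 8 Conclusion

Sure cycles and probabilistic cycles can be handled together by a sound value iteration with a proven bound. In games, the slowest probabilistic cycle of each SCC contributes only a logarithmic factor. In MDP, the overhead remains polylogarithmic for any number of slow cycles, as long as no memoryless strategy leads from one to a disjoint one inside an SCC.

For games with two disjoint slow cycles in one SCC, our bound is still linear in the shorter of their lifetimes. We do not know whether the third lifetime can replace the second. Nor do we know whether Theorem 6.1 extends to games, with $\kappa$ taken over strategy pairs. Deterministic discounted games have $\kappa\le n$, so such an extension would solve mean-payoff games with $mn$ operations, up to factors polylogarithmic in the size and the largest weight.

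## References

- **[A+26]** A. Asadi et al. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
- **[AGQS19]** M. Akian, S. Gaubert, Z. Qu, O. Saadi. Solving ergodic Markov decision processes and perfect information zero-sum stochastic games by variance reduced deflated value iteration. CDC 2019.
- **[AKW]** M. Azeem, J. Křetínský, M. Weininger. Sound value iteration for simple stochastic games. arXiv:2411.11549 (extended version of a GandALF 2025 paper).
- **[B+14]** T. Brázdil et al. Verification of Markov decision processes using learning algorithms. ATVA 2014.
- **[Ber95]** D. Bertsekas. Generic rank-one corrections for value iteration in Markovian decision problems. Operations Research Letters, 1995.
- **[Bro67]** F. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Archive for Rational Mechanics and Analysis, 1967.
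- **[C+18]** M. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS 2018.
- **[CDHS19]** K. Chatterjee, W. Dvořák, M. Henzinger, A. Svozil. Near-linear time algorithms for Streett objectives in graphs and MDPs. CONCUR 2019.
- **[Con92]** A. Condon. The complexity of stochastic games. Information and Computation, 1992.
- **[EDSM18]** Y. Efroni, G. Dalal, B. Scherrer, S. Mannor. Beyond the one-step greedy approach in reinforcement learning. ICML 2018.
- **[Hal67]** B. Halpern. Fixed points of nonexpanding maps. Bulletin of the AMS, 1967.
- **[HK20]** A. Hartmanns, B. Kaminski. Optimistic value iteration. CAV 2020.
- **[HM18]** S. Haddad, B. Monmege. Interval iteration algorithm for MDPs and IMDPs. Theoretical Computer Science, 2018.
- **[KKKW18]** E. Kelmendi, J. Krämer, J. Křetínský, M. Weininger. Value iteration for simple stochastic games: stopping criterion and learning algorithm. CAV 2018.
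- **[LL69]** T. Liggett, S. Lippman. Stochastic games with perfect information and time average payoff. SIAM Review, 1969.
- **[LR25]** J. Lee, E. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. ICLR 2025.
- **[PTH25]** K. Phalakarn, Y. C. Tsai, I. Hasuo. Widest path games and maximality inheritance in bounded value iteration for stochastic games. ATVA 2025.
- **[PTHH20]** K. Phalakarn, T. Takisaka, T. Haas, I. Hasuo. Widest paths and global propagation in bounded value iteration for stochastic games. CAV 2020.
- **[QK18]** T. Quatmann, J.-P. Katoen. Sound value iteration. CAV 2018.
- **[Rad92]** T. Radzik. Newton's method for fractional combinatorial optimization. FOCS 1992.
- **[SF26]** A. Soleymani, G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.
- **[ZC25]** M. Zurek, Y. Chen. Faster fixed-point methods for multichain MDPs. NeurIPS 2025.
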